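\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfr}{\mathbf r}
\newcommand{\emach}{\epsilon_{\mathrm{mach}}}

\title{A strong rank-revealing QR factorization of a banded-plus-semiseparable matrix, to a given tolerance, takes linear time}
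\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a strong rank-revealing QR factorization of an $n\times n$ banded-plus-semiseparable (BPS) matrix can be computed deterministically, in compressed form, in $O(n\rho^2)$ operations, where $\rho$ bounds the bandwidths and semiseparable ranks. The user supplies a tolerance and the algorithm chooses the rank $k$. The singular values are revealed within a factor $O(\sqrt{(k+1)(n-k+1)})$, the order of the Gu--Eisenstat bound for dense matrices. The cost does not depend on $k$, the tolerance or the condition number. The same result holds for hierarchically semiseparable matrices, and for sparse matrices on regular two- and three-dimensional grids at the nested dissection costs $O(n^{3/2})$ and $O(n^2)$. In floating-point arithmetic the factorization is backward stable relative to the size of normalized generators, and keeps its guarantees, provided the unit roundoff is small enough and the relative tolerance exceeds it by a polynomial factor. When $k$ is prescribed instead, we obtain the factor $\sqrt{1+k(n-k)}$ for BPS matrices with fixed $\rho$ in $O(n\log^2n)$ exact operations.
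\end{abstract}

\section{Introduction}

A banded-plus-semiseparable (BPS) matrix has the form
\begin{equation}\label{eq:bps}
A=B+\tril(UV^\top,-1)+\triu(WS^\top,1)\in\bbR^{n\times n},
\end{equation}
where $B$ has bandwidths $(\ell,m)$, $U,V\in\bbR^{n\times r}$ and $W,S\in\bbR^{n\times p}$. We write $\rho=\max(1,\ell,m,r,p)\le n$. Fast orthogonal solvers for such matrices are well established \cite{CG}. Chen and Olver \cite{CO} recently showed that the ordinary Householder QR factorization, run from the first column to the last, has a structured factor matrix and takes $O(n)$ operations for fixed $\rho$. Kressner and \v Su\v snjara \cite{KS} compute approximate Householder factorizations of hierarchical matrices.

These factorizations do not pivot. If $A$ is singular or nearly so, one needs its numerical rank, a well-conditioned set of columns and a basis for its numerical null space. All three are supplied by a factorization
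\begin{equation}\label{eq:qr}
A\Pi=Q\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad R_{11}\in\bbR^{k\times k},
\end{equation}
in which the permutation $\Pi$ is chosen so that, for all $i$ and $j$,
\begin{equation}\label{eq:strong}
\sigma_i(R_{11})\ge\frac{\sigma_i(A)}q,\qquad
\sigma_j(R_{22})\le q\,\sigma_{k+j}(A),\qquad
|(R_{11}^{-1}R_{12})_{ij}|\le q .
\end{equation}
It is called \emph{strong rank-revealing} when $q$ is bounded by a low-degree polynomial in $n$. Hong and Pan \cite{HP} proved the existence of rank-revealing permutations by a maximum volume argument. Gu and Eisenstat \cite{GE} obtain $q=\sqrt{1+f^2k(n-k)}$, for a parameter $f>1$, by exchanging columns; see also \cite{DGTY}. The greedy rule of Businger and Golub \cite{BG} can lose an exponential factor.

Both greedy pivoting and column exchanges disregard the structure of $A$, and their usual implementations take at least cubic time when $k$ is proportional to $n$. Methods that preserve bands or sparsity therefore restrict the pivoting. Heath's rule \cite{Heath}, used in SuiteSparseQR \cite{Davis}, discards a column when its diagonal entry in $R$ is small. It misses the near singularity of the bidiagonal matrix with diagonal $1$ and superdiagonal $2$, for which $\sigma_n\le2^{1-n}$. Later methods add condition estimation or subspace iteration \cite{BH,PL,FD}. To our knowledge, no published method guarantees \eqref{eq:strong} at the cost of an unpivoted factorization, even for banded matrices. Must one choose between the guarantee and the complexity?

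We show that both can be had. Given a tolerance $\delta>0$, we compute $k$ and a compressed factorization \eqref{eq:qr} in $O(n\rho^2)$ operations, with
\[
\|R_{11}^{-1}\|_F=O\Big(\frac{\sqrt{n-k+1}}{\delta}\Big),\quad
\|R_{22}\|_F=O\big(\delta\sqrt{k+1}\big),\quad
q=O\big(\sqrt{(k+1)(n-k+1)}\big).
\]
All constants are absolute. Theorem~\ref{thm:main} proves this for matrices represented on a tree, so it also covers hierarchically semiseparable (HSS) matrices and, at a cost determined by the separators, sparse matrices. Theorem~\ref{thm:stable} proves backward stability for normalized generators and tolerances sufficiently far above the rounding level.

The main step is a way of choosing the columns without searching or exchanging. We visit each column once, in any order, and accept or reject it permanently. The decision prevents a ratio of regularized determinants from increasing. At the end, this ratio bounds the effect on the volume of every insertion, deletion and exchange of a column. Because the order is free, it can follow the structure of $A$. The resulting permutation consists of only two runs, and we show that Householder reflections in such an order enlarge the representation by a constant factor.

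Several ingredients come from earlier work. Our weights on column sets define a determinantal point process \cite{KT}. Schork and Gondzio \cite{SG} build a tolerance into the volume in a similar way. Conditional expectations were used to derandomize volume sampling by Deshpande and Rademacher \cite{DR}, and later in \cite{CK,KO}. Damle \cite{Damle} obtains strong factorizations without exchanges for matrices with orthonormal rows. These selection methods search among the columns for each new pivot. Wilson \cite{Wilson} samples determinantal distributions by nested dissection, and Poulson \cite{Poulson} samples them in a fixed order by modifying a dense or sparse factorization of the marginal kernel. Our contribution is a deterministic fixed-order rule that yields \eqref{eq:strong} and tolerates rounding errors, together with its implementation at the stated cost.

Section~\ref{sec:tree} introduces the representation. Section~\ref{sec:sets} proves the selection rule for arbitrary matrices. Section~\ref{sec:alg} gives the fast algorithms, Section~\ref{sec:stab} analyses rounding errors, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:bps} and~\ref{app:tree} treat a prescribed rank in exact arithmetic.

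\begin{remark}
Gu and Eisenstat bound each entry of $R_{11}^{-1}R_{12}$ by $f$. We match the order of the resulting Frobenius norm bound and of their singular value bounds, but our bound on an individual entry is only $q$.
\end{remark}

\begin{remark}
We apply standard Householder QR to $\Pi^\top A\Pi$, so that each pivot row stays beside its pivot column. The row permutation is absorbed into the factor $Q$ in \eqref{eq:qr}. Square roots and exponentials count as operations, $\|\cdot\|$ is the $2$-norm, and empty matrices have norm zero.
\end{remark}

\section{The Representation of Structured Matrices on a Tree}\label{sec:tree}

We use a version of the familiar nested-basis representations \cite{CGP,GCD}.

\begin{definition}
Take a rooted tree in which every node has at most three neighbours. Each node $v$ \emph{owns} a possibly empty set $J_v$, and these sets partition the indices of $A$. A \emph{tree form} of $A$ consists of a matrix $Z_v$ at every node and matrices $X_v,Y_v$ at every node except the root, such that
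\begin{equation}\label{eq:tree}
A=\sum_v\cY_vZ_v\cX_v^\top,\qquad
\cX_v=\big[E_v\ \ \cX_{c_1}X_{c_1}\ \cdots\big],\qquad
\cY_v=\big[E_v\ \ \cY_{c_1}Y_{c_1}\ \cdots\big].
\end{equation}
Here $E_v=I[:,J_v]$ and $c_1,\dots$ are the children of $v$. The \emph{width} $w_v$ is the largest dimension of a matrix stored at $v$, or $1$ if this is larger. The \emph{cost} is $\cC=\sum_vw_v^3$.
\end{definition}

The columns of $\cX_v$ and $\cY_v$ are supported on the set $\cI_v$ of indices owned by $v$ and its descendants. There are three main examples.

\paragraph{BPS matrices.} Split the indices into consecutive blocks $J_1,J_2,\dots$ of size $\rho$, the last possibly shorter, and use a path rooted at $J_1$. Then \eqref{eq:bps} has the tree form
\[
Y_v=\begin{bmatrix}I&U[J_v,:]\\0&0\\0&I\end{bmatrix},\quad
X_v=\begin{bmatrix}I&S[J_v,:]\\0&0\\0&I\end{bmatrix},\quad
Z_v=\begin{bmatrix}A[J_v,J_v]&B[J_v,J_{v+1}]&W[J_v,:]\\B[J_{v+1},J_v]&0&0\\V[J_v,:]^\top&0&0\end{bmatrix},
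\]
where the blocks belonging to the child are omitted at the last node. Its cost is $O(n\rho^2)$.

\paragraph{HSS matrices.} The usual generators are a tree form. The $Z_v$ hold the diagonal blocks at the leaves and the couplings between siblings elsewhere. For ranks at most $\rho$ and leaves of size $\Theta(\rho)$, the cost is $O(n\rho^2)$.

\paragraph{Sparse matrices.} Suppose $A[i,j]\ne0$ only if the owners of $i$ and $j$ coincide or one is an ancestor of the other, as in a separator tree. Let $\partial v$ be the set of indices outside $\cI_v$ that are adjacent to $\cI_v$ in the graph of $|A|+|A|^\top$. Then $\partial c\subset J_v\cup\partial v$ for each child $c$. Put
\[
Y_v=\begin{bmatrix}A[J_v,\partial v]\\I[\partial c_1,\partial v]\\\vdots\end{bmatrix},\quad
X_v=\begin{bmatrix}A[\partial v,J_v]^\top\\I[\partial c_1,\partial v]\\\vdots\end{bmatrix},\quad
Z_v=\begin{bmatrix}A[J_v,J_v]&I[J_v,\partial c_1]&\cdots\\I[\partial c_1,J_v]&0&\\\vdots&&0\end{bmatrix}.
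\]
By induction, the rows $\cI_v$ of $\cY_vY_v$ and $\cX_vX_v$ are $A[\cI_v,\partial v]$ and $A[\partial v,\cI_v]^\top$, which gives \eqref{eq:tree}. The cost is $O(\sum_v(1+|J_v|+|\partial v|)^3)$. For a fixed stencil on a regular grid, nested dissection \cite{George} makes this $O(n^{3/2})$ in two dimensions and $O(n^2)$ in three.

\begin{definition}
A tree form is \emph{reduced} if, at every node except the root, $X_v$ and $Y_v$ have orthonormal columns and $Y_v^\top Z_v=0$.
\end{definition}

All bases below are obtained from economy Householder QR factorizations. The orthonormal factor of an $i\times j$ matrix always has $\min(i,j)$ columns, so no rank decision is involved.

\begin{lemma}\label{lem:reduce}
A tree form can be made reduced in $O(\cC)$ operations, at most doubling each width. In a reduced form, $\cX_v$ and $\cY_v$ have orthonormal columns, and
\begin{gather}
\cY_v^\top\cY_uZ_u=0\quad\text{for every proper descendant $u$ of $v$},\label{eq:orth}\\
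\|A\bfx\|^2=\sum_v\|Z_v\cX_v^\top\bfx\|^2.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Let $c$ have parent $v$, and suppose $X_c=X_c'T$. We can replace $X_c$ by $X_c'$ without changing $A$ if we \emph{absorb} $T$: multiply the block of rows of $X_v$ belonging to $c$ by $T$ on the left, and the corresponding columns of $Z_v$ by $T^\top$ on the right. The same applies to $Y_c$ and the rows of $Z_v$. A first pass from the leaves to the root thus makes every $X_c$ and $Y_c$ orthonormal.

In a second pass, factor $[X_c\ \ Z_c^\top Y_c]=X_c'[T_1\ \ T_2]$, replace $X_c$ by $X_c'$ and absorb $T_1$. Since
\[
Z_c=(I-Y_cY_c^\top)Z_c+Y_cT_2^\top X_c'^\top,
\]
we may keep the first term at $c$ and add $T_2^\top$ to the diagonal block of $Z_v$ belonging to $c$. The matrix $X_c$ gains at most as many columns as $Y_c$ has, and $Y_c$ is unchanged. This proves the bounds on the widths and the work.

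The blocks of $\cX_v$ have disjoint supports, so its columns are orthonormal by induction, and likewise for $\cY_v$. If $u$ lies in the subtree of the child $c$, the only possibly nonzero block in \eqref{eq:orth} is $Y_c^\top\cY_c^\top\cY_uZ_u$. This vanishes by definition if $u=c$ and by induction otherwise. Terms of \eqref{eq:tree} at unrelated nodes have disjoint supports. Hence all terms have mutually orthogonal ranges, and \eqref{eq:energy} follows.
\end{proof}

\section{Structure of rank-revealing column sets}\label{sec:sets}

In this section $A\in\bbR^{n\times n}$ is arbitrary and $\delta>0$. For an index set $L$, write $A_L=A[:,L]$ and
\[
\omega(L)=\delta^{-2|L|}\det(A_L^\top A_L),\qquad\omega(\emptyset)=1.
\]
The \emph{effective rank} is $d=\sum_i\theta_i$, where $\theta_i=\sigma_i(A)^2/(\sigma_i(A)^2+\delta^2)$. Fix $\tilde d\in[0,n]$ with $|\tilde d-d|\le1$; in exact arithmetic we take $\tilde d=d$. Set
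\begin{equation}\label{eq:par}
d_1=\tilde d+1,\quad d_0=n-\tilde d+1,\quad a=\frac1{2d_0},\quad b=\frac1{2d_1},\quad t=\frac1{4\sqrt{\min(d_0,d_1)}}.
\end{equation}

We first recall the link between volumes and \eqref{eq:strong}, which is due to Gu and Eisenstat \cite{GE}.

\begin{lemma}\label{lem:GE}
Let $K$ be the set of the first $k$ pivot columns in \eqref{eq:qr}, and suppose $\omega(K)>0$. Then
\begin{gather}
\sum_{i\in K}\frac{\omega(K-i)}{\omega(K)}=\delta^2\|R_{11}^{-1}\|_F^2,\qquad
\sum_{j\notin K}\frac{\omega(K+j)}{\omega(K)}=\delta^{-2}\|R_{22}\|_F^2,\label{eq:flip}\\
\sum_{i\in K,\,j\notin K}\frac{\omega(K-i+j)}{\omega(K)}=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\|R_{22}\|_F^2.\label{eq:swap}
\end{gather}
Moreover, \eqref{eq:strong} holds with $q^2=1+\|R_{11}^{-1}R_{12}\|^2+\|R_{11}^{-1}\|^2\|R_{22}\|^2$.
\end{lemma}

\begin{proof}
Put $G=R_{11}^{-1}R_{12}$ and label rows and columns by their original indices. Cramer's rule gives $\omega(K-i)/\omega(K)=\delta^2\|\bfe_i^\top R_{11}^{-1}\|^2$. Bordering $R_{11}$ gives $\omega(K+j)/\omega(K)=\delta^{-2}\|R_{22}\bfe_j\|^2$. Applying the first formula to $K+j$ gives
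\[
\omega(K-i+j)/\omega(K)=G_{ij}^2+\|\bfe_i^\top R_{11}^{-1}\|^2\|R_{22}\bfe_j\|^2,
\]
which extends by continuity to $R_{22}\bfe_j=0$. Summing proves \eqref{eq:flip} and \eqref{eq:swap}.

For $\gamma>\|R_{11}^{-1}\|\|R_{22}\|$, the triangular factor $R$ satisfies
\[
R=\begin{bmatrix}R_{11}&\\&R_{22}/\gamma\end{bmatrix}\begin{bmatrix}I&G\\&\gamma I\end{bmatrix},\qquad
\begin{bmatrix}\gamma R_{11}&\\&R_{22}\end{bmatrix}=R\begin{bmatrix}\gamma I&-G\\&I\end{bmatrix}.
\]
In each block diagonal matrix, the first block supplies the $k$ largest singular values. Each factor containing $G$ has squared norm at most $1+\|G\|^2+\gamma^2$. Letting $\gamma$ decrease to its lower limit proves \eqref{eq:strong}.
\end{proof}

We collect all modifications of $K$ in one sum,
\[
\Phi_{a,b}(K)=\sum_La^{|K\setminus L|}\,b^{|L\setminus K|}\,\omega(L).
\]

\begin{definition}
A set $K$ is \emph{balanced} if $\cosh\big(t(|K|-\tilde d)\big)\,\Phi_{a,b}(K)\le6\,\Phi_{a/12,b/12}(K)$.
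\end{definition}

We use $\Phi_{a/12,b/12}(K)$ rather than $\omega(K)$ on the right so that every determinant needed later is regularized. The hyperbolic cosine controls the size of $K$.

\begin{lemma}\label{lem:bal}
If the first $k$ pivot columns form a balanced set, then $R_{11}$ is nonsingular,
\begin{equation}\label{eq:bounds}
\|R_{11}^{-1}\|_F\le\frac{5\sqrt{d_0}}\delta,\qquad
\|R_{22}\|_F\le5\delta\sqrt{d_1},\qquad
\|R_{11}^{-1}R_{12}\|_F\le7\sqrt{d_0d_1},
\end{equation}
and \eqref{eq:strong} holds with $q=7\sqrt{d_0d_1}$. Furthermore,
\begin{equation}\label{eq:size}
\sqrt{d_1}\le\sqrt{k+1}+10,\qquad\sqrt{d_0}\le\sqrt{n-k+1}+10.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi_{a,b}(K)=\omega(K)+\Sigma$. Every term of $\Sigma$ contains a factor $a$ or $b$, so $\Phi_{a/12,b/12}(K)\le\omega(K)+\Sigma/12$. Therefore $\omega(K)+\Sigma\le6\omega(K)+\Sigma/2$, that is, $\Sigma\le10\,\omega(K)$. The term $L=\emptyset$ makes $\Phi_{a,b}(K)$ positive, so $\omega(K)>0$.

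The three sums in \eqref{eq:flip} and \eqref{eq:swap} are now at most $10/a=20d_0$, $10/b=20d_1$ and $10/(ab)=40d_0d_1$. Lemma~\ref{lem:GE} gives \eqref{eq:bounds} and $q^2\le41d_0d_1$.

Since $\Phi_{a/12,b/12}\le\Phi_{a,b}$, we also have $\cosh(t(k-\tilde d))\le6<\cosh(5/2)$. Hence $|k-\tilde d|\le10\sqrt{\min(d_0,d_1)}$. It follows that $d_1\le k+1+10\sqrt{d_1}$ and $d_0\le n-k+1+10\sqrt{d_0}$, which imply \eqref{eq:size}.
\end{proof}

It remains to find a balanced set. A \emph{state} $h$ labels each index as accepted, rejected or undecided. We write $K\sim h$ if $K$ contains every accepted index and no rejected one. For parameters $(s,a',b')$, define
\[
\phi(h)=\sum_{K\sim h}e^{s(|K|-\tilde d)}\,\Phi_{a',b'}(K).
\]
We use three such functions: $\phi_\pm$ with parameters $(\pm t,a,b)$, and $\phi_0$ with parameters $(0,a/12,b/12)$.

Put $z=e^s$. Summing over $K$ one index at a time, and then expanding in principal minors, gives
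\begin{equation}\label{eq:det}
e^{s\tilde d}\phi(h)=\sum_L\omega(L)\prod_{j\in L}\alpha_j\prod_{j\notin L}\beta_j
=\Big(\prod_j\alpha_j\Big)\det\big(\delta^{-2}A^\top A+\diag(\lambda)\big),
\end{equation}
where $\lambda_j=\beta_j/\alpha_j$ and
\begin{equation}\label{eq:weights}
(\alpha_j,\beta_j)=\begin{cases}(z,\ za')&\text{if $j$ is accepted},\\(b',\ 1)&\text{if $j$ is rejected},\\(z+b',\ za'+1)&\text{if $j$ is undecided}.\end{cases}
\end{equation}
For all three functions and all states,
\begin{equation}\label{eq:range}
\frac1{24(n+1)}\le\lambda_j\le24(n+1).
\end{equation}

\begin{lemma}\label{lem:start}
If $h_0$ is the state with every index undecided, then $\phi_\pm(h_0)\le5\,\phi_0(h_0)$.
\end{lemma}

\begin{proof}
Let $\Omega=\sum_L\omega(L)=\det(I+\delta^{-2}A^\top A)$. Since $\Phi_{a',b'}(K)\ge\omega(K)$, we have $\phi_0(h_0)\ge\Omega$. For $s=\pm t$, equation \eqref{eq:det} gives
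\[
\phi_\pm(h_0)=\Omega\,e^{-s\tilde d}\prod_i\big(\mu_i+\theta_ib+(1-\theta_i)za\big),\qquad\mu_i=1-\theta_i+\theta_iz.
\]
We have $\mu_i\ge\min(1,z)$ and $\max(1,z)/\min(1,z)=e^t$. The $i$th factor is therefore at most
\[
\mu_i\exp\big(e^t(\theta_ib+(1-\theta_i)a)\big).
\]
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mu_ie^{-s\theta_i}\le1+t^2\theta_i(1-\theta_i)$. Also $d\le d_1$, $n-d\le d_0$ and $\sum_i\theta_i(1-\theta_i)\le\min(d_0,d_1)$. Consequently
\[
\log\frac{\phi_\pm(h_0)}\Omega\le t|d-\tilde d|+t^2\min(d_0,d_1)+e^t\big(bd+a(n-d)\big)
\le\frac14+\frac1{16}+e^{1/4}<\log5.\qedhere
\]
\end{proof}

We will not need the determinants themselves. Define the \emph{residual}
\[
\pi_j(\lambda)=\min_{x_j=1}\Big(\|A\bfx\|^2+\delta^2\sum_i\lambda_ix_i^2\Big)
=\frac1{\big[(A^\top A+\delta^2\diag(\lambda))^{-1}\big]_{jj}}.
\]
This is a determinant divided by a cofactor that does not depend on $\lambda_j$. Thus, if $h'$ is obtained from $h$ by deciding $j$, and primes denote its weights,
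\begin{equation}\label{eq:ratio}
\frac{\phi(h')}{\phi(h)}=\frac{\alpha_j'\,\pi_j(\lambda')}{\alpha_j\,\pi_j(\lambda)}.
\end{equation}
Taking a trace also gives $d=n-\sum_j\delta^2/\pi_j(\mathbf1)$.

\begin{algo}[Selection of columns]\label{alg:select}\leavevmode
\begin{enumerate}
\item Compute $\tilde d=n-\sum_j\delta^2/\pi_j(\mathbf1)$, clip it to $[0,n]$, and form \eqref{eq:par}. Set $h=h_0$ and $\psi_+=\psi_-=1$.
\item For each index $j$, in any order:
\begin{enumerate}
\item For both states $h'$ that decide $j$, compute the ratios $g_+,g_-,g_0$ given by \eqref{eq:ratio} for $\phi_+,\phi_-,\phi_0$.
\item Choose the state $h'$ that minimizes $(\psi_+g_++\psi_-g_-)/g_0$.
\item Set $\psi_\pm\leftarrow\psi_\pm g_\pm/g_0$ and $h\leftarrow h'$.
\end{enumerate}
\item Return the set $K$ of accepted indices.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:select}
Algorithm~\ref{alg:select} returns a balanced set. With $\eta=1/(30n)$, this remains true if $|\tilde d-d|\le1$, each ratio is computed within a factor $e^{\pm\eta}$, and each choice is minimal only up to a factor $e^\eta$.
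\end{theorem}

\begin{proof}
Each $\phi(h)$ is the sum of its values at the two states that decide $j$. The two exact ratios therefore sum to $1$, and the two computed ratios have a sum in $[e^{-\eta},e^\eta]$. Average the two candidates in step 2(b) with weights proportional to their values of $g_0$. The average is at most $e^{2\eta}(\psi_++\psi_-)$. Hence each step multiplies $\psi_++\psi_-$ by at most $e^{3\eta}$, and its final value is at most $2e^{3n\eta}$.

The exact ratios telescope. For the final state $h$, Lemma~\ref{lem:start} gives
\[
\frac{\phi_\pm(h)}{\phi_0(h)}\le e^{2n\eta}\,\psi_\pm\,\frac{\phi_\pm(h_0)}{\phi_0(h_0)}\le5e^{2n\eta}\psi_\pm .
\]
Thus $\tfrac12(\phi_+(h)+\phi_-(h))\le5e^{1/6}\phi_0(h)<6\phi_0(h)$. Only $K$ is compatible with $h$, so this says that $K$ is balanced.
\end{proof}

\section{Fast Algorithms for Column Selection and QR Factorization}\label{sec:alg}

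By Lemma~\ref{lem:reduce}, we may assume that $A$ is in reduced tree form. A \emph{tour} is a depth-first walk that starts and ends at the root and crosses every edge twice.

\subsection{Fast Evaluation of the Residuals}

We keep a small triangular summary of each side of an edge, in the spirit of two-filter smoothing \cite{FP}. The initial summaries play the role of the lookup tables in \cite{CO}.

\begin{lemma}\label{lem:resid}
For a depth-first order of the indices, Algorithm~\ref{alg:select} takes $O(\cC)$ operations and $O(\sum_vw_v^2)$ storage.
\end{lemma}

\begin{proof}
Only the matrices $X_v$ and $Z_v$ are needed. Below each node with $J_v\ne\emptyset$, attach a balanced binary tree whose leaves take over the indices of $J_v$, one each. The new nodes have $X=I$. Give the leaf owning $j$ the $1\times1$ matrix $Z=\delta\sqrt{\lambda_j}$, and give the other new nodes a matrix $Z$ with no rows. The new widths halve at each level, so the cost remains $O(\cC)$.

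Let $M$ be the matrix obtained by stacking all the $Z_v\cX_v^\top$. By \eqref{eq:energy}, it has full column rank and $\pi_j(\lambda)=\min_{x_j=1}\|M\bfx\|^2$.

For a child $c$ of $v$, let $P_{cv}=X_c$, and let $P_{vc}$ consist of the columns of the identity that select the block of $\cX_v$ belonging to $c$. For any neighbours $u$ and $v$, the matrix $P_{vu}$ then has orthonormal columns, and
\begin{equation}\label{eq:edge}
\cX_vP_{vu}=\cX_uP_{uv}.
\end{equation}
Define the \emph{summary} $T_{v\to u}$ recursively, as follows. Stack $Z_v$ and the matrices $T_{u'\to v}P_{vu'}^\top$ for all neighbours $u'\ne u$, and call the result $M_{vu}$. Complete $P_{vu}$ to an orthogonal matrix $[P^\perp\ \ P_{vu}]$. The QR factorization of $M_{vu}[P^\perp\ \ P_{vu}]$, padded with zero rows if necessary, has a square triangular factor
\begin{equation}\label{eq:summary}
\begin{bmatrix}*&*\\0&T_{v\to u}\end{bmatrix}.
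\end{equation}
This takes $O(w_v^3)$ operations.

Let $c$ be the leaf owning $j$, and let $u$ be its parent. We claim that
\begin{equation}\label{eq:leaf}
\pi_j(\lambda)=\delta^2\lambda_j+T_{u\to c}^2 .
\end{equation}
Direct all edges towards $c$. Each node other than $c$ computes one summary. By \eqref{eq:edge}, doing so amounts to an orthogonal transformation of some rows of $M$. It sets aside the first block row of \eqref{eq:summary} and passes on the second.

The numbers of columns of the $\cX_v$ sum to $n$ plus the sum of the orders of these summaries. Since $\cX_c=\bfe_j$, exactly $n-1$ rows are set aside. The only other rows that can be nonzero are $T_{u\to c}\bfe_j^\top$ and $\delta\sqrt{\lambda_j}\,\bfe_j^\top$. As $M$ has full column rank, the rows set aside form a nonsingular matrix when column $j$ is deleted. Some $\bfx$ with $x_j=1$ annihilates them, which proves \eqref{eq:leaf}.

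The summary $T_{v\to u}$ depends only on the weights on $v$'s side of the edge. First compute all summaries directed towards the root. Then follow a tour, recomputing $T_{v\to u}$ on each move from $v$ to $u$. All summaries directed towards the current node remain valid, even when the weight at that node changes. At the leaf owning $j$, equation \eqref{eq:leaf} gives $\pi_j$ for any value of $\lambda_j$ in $O(1)$ operations.

One tour computes $\tilde d$. A second, carrying one set of summaries for each of $\phi_+,\phi_-,\phi_0$, makes the decisions. Each node computes $O(1)$ summaries in total.
\end{proof}

\subsection{Householder Reflections in the Pivot Order}

We keep the original index labels and regard each trailing matrix as an $n\times n$ matrix whose finished rows and columns are zero. Chen and Olver \cite{CO} confine the effect of the reflections to a few small parameter matrices. In a reduced form, the effect is confined to the single matrix at the root.

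\begin{lemma}\label{lem:reflect}
Suppose the trailing matrix has a reduced form whose root $v$ owns the next pivot $j$. Let $\hat H=I-\tau\hat\bfy\hat\bfy^\top$ be the Householder reflection for the column of $Z_v$ labelled $j$, with pivot in the row labelled $j$. Let $\hat\bfr^\top$ be that row of $\hat HZ_v$.

Then the full Householder vector is $\cY_v\hat\bfy$, and the new row of $R$ is $\hat\bfr^\top\cX_v^\top$. A reduced form of the next trailing matrix is obtained by removing $j$ from $J_v$ and replacing $Z_v$ by $\hat HZ_v$ without row and column $j$.
\end{lemma}

\begin{proof}
Only the root term of \eqref{eq:tree} meets row or column $j$. The isometry $\cY_v$ maps the local pivot column to the full pivot column, and the local coordinate vector to $\bfe_j$. So the full reflection is $H=I-\tau\bfy\bfy^\top$ with $\bfy=\cY_v\hat\bfy$. It satisfies $H\cY_v=\cY_v\hat H$. By \eqref{eq:orth}, it fixes every other term of \eqref{eq:tree}.
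\end{proof}

To reach the next pivot we move the root, much as one moves the orthogonality centre of a matrix product state \cite{Sch}.

\begin{lemma}\label{lem:move}
Let $c$ be a child of the root $v$ of a reduced form, and let $Y_c$ and $X_c$ have $\mu$ and $\nu$ columns. A reduced form of the same matrix with root $c$ can be computed in $O(w_v^3+w_c^3)$ operations. Only the matrices at $v$ and $c$ change, and the new $Y_v$ and $X_v$ have at most $\nu$ and $\mu+\nu$ columns.
\end{lemma}

\begin{proof}
Order the blocks so that $\cY_v=[\cY'\ \ \cY_cY_c]$ and $\cX_v=[\cX'\ \ \cX_cX_c]$. Partition $Z_v$ conformably into $Z_{11},Z_{12},Z_{21},Z_{22}$. Compute the QR factorizations
\[
Z_{12}=Y_vT_0,\qquad[Z_{21}^\top\ \ Z_{11}^\top Y_v]=X_v[T_1\ \ T_2].
\]
Their orthonormal factors have the stated sizes. Define
\[
Z_v^{\rm new}=(I-Y_vY_v^\top)Z_{11},\qquad
Z_c^{\rm new}=\begin{bmatrix}T_2^\top&T_0X_c^\top\\Y_cT_1^\top&Z_c+Y_cZ_{22}X_c^\top\end{bmatrix}.
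\]
Then $Y_v^\top Z_v^{\rm new}=0$, and multiplying out gives
\[
\cY'Z_v^{\rm new}\cX'^\top+[\cY'Y_v\ \ \cY_c]\,Z_c^{\rm new}\,[\cX'X_v\ \ \cX_c]^\top
=\cY_vZ_v\cX_v^\top+\cY_cZ_c\cX_c^\top .
\]
The bases on the left are those prescribed by \eqref{eq:tree} for the new root, up to the order of their blocks.
\end{proof}

Fix a tour and mark one visit to each node. This orders the sets $J_v$, and we order the indices within each set increasingly. Marking first visits gives the natural order for BPS matrices. Marking last visits gives a nested dissection order for sparse matrices.

\begin{theorem}\label{thm:house}
Let $K$ be any index set. Let $\Pi$ list $K$ and then its complement, each in the order just fixed.
\begin{enumerate}
\item The Householder factorization $\Pi^\top A\Pi=QR$ can be computed in compressed form in $O(\cC)$ operations and $O(\sum_vw_v^2)$ storage.
\item Let $F$ be the LAPACK factor matrix, holding $R$ on and above the diagonal and the Householder vectors below it. The two off-diagonal blocks of $\Pi F\Pi^\top$ defined by an edge $\{v,c\}$ have rank $O(\min(w_v,w_c))$.
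\item Applying $Q$, $Q^\top$ or $R$ to a vector takes $O(\sum_vw_v^2)$ operations. So does solving $R_{11}\bfx_1+R_{12}\bfx_2=\bff$ for $\bfx_1$, if $R_{11}$ is nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Move the root along the tour twice, using Lemma~\ref{lem:move}. At the marked visit to $v$, apply Lemma~\ref{lem:reflect} to $J_v\cap K$ on the first tour and to the rest of $J_v$ on the second. Record all the small matrices and vectors produced.

The dimensions on an edge change only when it is crossed. This happens four times, so the initial pair $(\mu,\nu)$ grows to at most $(2\mu+3\nu,\,3\mu+5\nu)$. Every width therefore stays within a constant factor of its initial value. Each node takes part in $O(1)$ moves and in $|J_v|\le w_v$ reflections, each reflection costing $O(w_v^2)$.

(2) Off the diagonal, $\Pi F\Pi^\top$ is the sum of two matrices. Row $j$ of the first is the row of $R$ for pivot $j$. Column $j$ of the second is the Householder vector for pivot $j$. While the root stays on $v$'s side of the edge, the bases $\cX_cX_c$ and $\cY_cY_c$ are fixed. By \eqref{eq:tree} and Lemma~\ref{lem:reflect}, their ranges contain the restrictions to $c$'s side of all rows and Householder vectors produced in that period. The same holds with $v$ and $c$ exchanged. There are at most five periods, and each contributes rank $O(\min(w_v,w_c))$.

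(3) To apply $R$, replay the record while maintaining $\xi_u=\cX_u^\top\bfx$ at every node. These vectors are initialized from the leaves upwards. On a move from $v$ to $c$, the vector $\xi_v$ loses its block for $c$, and $\xi_c$ gains the block $X_v^\top\xi_v$. At a pivot, output $\hat\bfr^\top\xi_v$ and delete the entry $x_j$.

For the solve, replay the record backwards, starting from empty vectors. At the pivot $j$, every entry of $\xi_v$ except $x_j$ is known. That entry is prescribed if $j\notin K$, and is determined by $\hat\bfr^\top\xi_v=f_j$ if $j\in K$.

To apply $Q^\top$, write $\bff=\sum_u\cY_u\bff_u$ with $Y_u^\top\bff_u=0$ away from the root, by projecting from the leaves upwards. As in Lemma~\ref{lem:reflect}, a reflection acts only on the vector at the root, whose entry $j$ is then output and deleted. On a move, split $\bff_v=(\bff_1,\bff_2)$ as in Lemma~\ref{lem:move} and set
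\[
\bff_v\leftarrow(I-Y_vY_v^\top)\bff_1,\qquad\bff_c\leftarrow(Y_v^\top\bff_1,\ \bff_c+Y_c\bff_2).
\]
The same formula with $v$ and $c$ exchanged undoes the move, so a backward replay applies $Q$. A move costs $O(w_v^2+w_c^2)$ and a pivot costs $O(w_v)$ in each replay.
\end{proof}

\subsection{Overall Complexity}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A\in\bbR^{n\times n}$ be given in a tree form of cost $\cC$, and let $\delta>0$. In $O(\cC)$ exact operations and $O(\sum_vw_v^2)$ storage, a deterministic algorithm finds an integer $k$ and a compressed factorization \eqref{eq:qr} with $R_{11}$ nonsingular and
\[
\|R_{11}^{-1}\|_F\le\frac5\delta\big(\sqrt{n-k+1}+10\big),\qquad
\|R_{22}\|_F\le5\delta\big(\sqrt{k+1}+10\big).
\]
The factorization satisfies \eqref{eq:strong} and $\|R_{11}^{-1}R_{12}\|_F\le q$ with
\[
q=7\big(\sqrt{k+1}+10\big)\big(\sqrt{n-k+1}+10\big).
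\]
\end{theorem}

\begin{proof}
Reduce the form by Lemma~\ref{lem:reduce}. Find a balanced set by Theorem~\ref{thm:select} and Lemma~\ref{lem:resid}, and factor by Theorem~\ref{thm:house}. The bounds follow from Lemma~\ref{lem:bal}.
\end{proof}

\begin{corollary}\label{cor:rank}
The operation count is $O(n\rho^2)$ for the BPS and HSS matrices of Section~\ref{sec:tree}. It is $O(n^{3/2})$ and $O(n^2)$ for fixed stencils on regular two- and three-dimensional grids. With $c_n=5\sqrt{n+1}$, $\sigma_0=\infty$ and $\sigma_{n+1}=0$, the computed rank satisfies
\begin{equation}\label{eq:rank}
\sigma_k(A)\ge\delta/c_n,\qquad\sigma_{k+1}(A)\le c_n\delta .
\end{equation}
In particular, if no singular value lies in $[\delta/c_n,c_n\delta]$, then $k$ is exactly the number of singular values above $\delta$.
\end{corollary}

\begin{proof}
The costs were found in Section~\ref{sec:tree}. For \eqref{eq:rank}, combine \eqref{eq:bounds} and $d_0,d_1\le n+1$ with $\sigma_k(A)\ge\sigma_k(R_{11})$ and $\sigma_{k+1}(A)\le\|R_{22}\|$.
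\end{proof}

\begin{remark}
For a BPS matrix, Theorem~\ref{thm:house} shows that $\Pi F\Pi^\top$ is quasiseparable of order $O(\rho)$. A basic least-squares solution costs $O(n\rho)$ operations. So does a product with the basis $\Pi\left[\begin{smallmatrix}-R_{11}^{-1}R_{12}\\I\end{smallmatrix}\right]$ of the numerical null space, however large its dimension.
\end{remark}

\section{Numerical Stability}\label{sec:stab}

We use the standard floating-point model with unit roundoff $\emach$, without overflow or underflow. We rely on the following facts \cite[Chapters 3 and 19]{Higham}, in which the constants are polynomial in the dimensions. A computed matrix product has error $O(\emach)$ times the product of the norms of its factors. A computed Householder step or QR factorization is an exact orthogonal transformation of a matrix perturbed by $O(\emach)$ in relative norm. A computed orthogonal factor is within $O(\emach)$ of that transformation.

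Generators can be much larger than the matrix they represent, so we must say how errors are measured.

\begin{definition}
A tree form is \emph{normalized with scale} $\Gamma$ if the entries of the $Z_v$ are at most $\Gamma$ in modulus, those of the $X_v$ and $Y_v$ are at most $2$, and each block of rows of $X_v$ or $Y_v$ belonging to a child has norm at most $1+1/\cC$.
\end{definition}

HSS generators with orthonormal bases have scale $\|A\|$. The sparse form has scale $\Gamma=\max|A[i,j]|$ after dividing the entries of $A$ in $X_v,Y_v$ by $\Gamma$ and multiplying the identity blocks of $Z_v$ by $\Gamma$. The BPS form is normalized by scaling each nonzero column of $U$ and $S$ to have largest entry $1$, and scaling $V$ and $W$ inversely. Its scale is then the largest entry of $A$, $B$ and the rank-one terms of $UV^\top$ and $WS^\top$.

\begin{theorem}\label{thm:stable}
There is an absolute constant $c_*$ with the following property. Let $A$ be given in a normalized tree form of cost $\cC$ and scale $\Gamma$. Put $\varepsilon=(2\cC)^{c_*}\emach$, and suppose $\varepsilon\le1$ and $\delta\ge\varepsilon\Gamma$. Run the algorithm of Theorem~\ref{thm:main} in floating-point arithmetic.

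When each stored basis is replaced by its orthonormal polar factor, the output defines a product $Q$ of exact Householder reflections and an upper triangular $R$ such that
\[
\Pi^\top(A+\Delta A)\Pi=QR,\qquad\|\Delta A\|_F\le\varepsilon\Gamma .
\]
The selected set is balanced for both $A$ and $A+\Delta A$. In particular, $R$ satisfies all the bounds of Theorem~\ref{thm:main} for $A+\Delta A$, with the same constants.
\end{theorem}

\begin{proof}
Write $x\lesssim y$ if $x\le(2\cC)^{c'}y$ for an absolute constant $c'$ independent of $c_*$. We take $c_*$ large compared with the finitely many such constants below. Note that $n$, the widths and the number of nodes are at most $\cC$.

\emph{The first pass of Lemma~\ref{lem:reduce}.} Let $T_v$ be the computed triangular factor at $v$, and let $X_v'$ be the polar factor of the computed basis. Let $\cX_v'$ be built from these polar factors. Then
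\[
X_v'T_v=\diag(I,T_{c_1},\dots)X_v+\Delta_v,\qquad\|\Delta_v\|\lesssim\emach\Big(1+\sum_c\|T_c\|\Big).
\]
If $X_v^{(c)}$ denotes the block of $X_v$ belonging to the child $c$, the error $\mathcal E_v=\cX_v'X_v'T_v-\cX_vX_v$ satisfies
\[
\mathcal E_v=\sum_c\mathcal E_cX_v^{(c)}+\cX_v'\Delta_v .
\]
A product of child blocks along a path has norm at most $e$. Hence $\|\cX_vX_v\|\lesssim1$ and $\|\mathcal E_v\|\le e\sum_u\|\Delta_u\|$, where the sum is over the subtree of $v$. Also $\|T_v\|\le\|\cX_vX_v\|+\|\mathcal E_v\|$. Induction from the leaves gives $\|\mathcal E_v\|\le1$, and therefore $\|T_v\|\lesssim1$ and $\|\mathcal E_v\|\lesssim\emach$. The same holds for the $Y_v$. So this pass changes each term of \eqref{eq:tree} by $\lesssim\emach\Gamma$ and leaves $\|Z_v\|_F\lesssim\Gamma$.

\emph{The second pass, the moves and the reflections.} Associate an exact tree form with the stored arrays: replace each basis by its polar factor, and each $Z_v$ at a reduced non-root node by $(I-Y_vY_v^\top)Z_v$.

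Each stored basis is within $\lesssim\emach$ of its polar factor. Indeed, it is either a fresh Householder factor or, in the second pass, such a factor multiplied by nearly orthonormal matrices $T_1$. The departures of the latter from orthonormality add along a path, up to a bounded factor.

Each operation uses $O(1)$ products and Householder computations at no more than two nodes. While all $\|Z_v\|_F\lesssim\Gamma$, the identities in the proofs of Lemmas~\ref{lem:reduce}, \ref{lem:reflect} and~\ref{lem:move} therefore hold with errors $\lesssim\emach$ in the bases and $\lesssim\emach\Gamma$ in the $Z_v$. Orthonormal bases do not amplify these errors. One operation thus changes the represented matrix by $\lesssim\emach\Gamma$ beyond its intended effect.

The bound on the $Z_v$ persists. In the second pass a node adds to its parent a block of Frobenius norm at most $\|Z_c\|_F$, up to the errors above. Afterwards, by \eqref{eq:energy}, $\sum_v\|Z_v\|_F^2$ is the squared Frobenius norm of the trailing matrix, which exact operations do not increase.

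Each computed $\hat\bfy$ defines an exact reflection through the vector $\cY_v\hat\bfy$, or the identity if $\tau=0$. This vector and the row $\hat\bfr^\top\cX_v^\top$ vanish at the finished indices, so $R$ is exactly upper triangular. Pulling the $O(\cC)$ errors back through the exact reflections gives the factorization, with $\|\Delta A\|_F\lesssim\emach\Gamma$.

\emph{The selection.} Let $A_1$ be the matrix represented after the second pass, so that $\|A_1-A\|_F\lesssim\emach\Gamma$. A computed residual depends on one summary from each node. Each of these is exact for local rows perturbed by $\lesssim\emach(\Gamma+\|M\|_F)$. The proof of \eqref{eq:leaf} thus shows that, apart from the rounding in \eqref{eq:leaf} itself, the computed residual is exact for $M+\Delta M$. Here $M$ belongs to $A_1$ and is padded with zero rows. By \eqref{eq:range},
\[
\|\Delta M\|\lesssim\emach(\Gamma+\delta),\qquad\|M\bfx\|\ge\frac{\delta\|\bfx\|}{\sqrt{24(n+1)}}.
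\]
Hence $M+\Delta M$ has full column rank, and $\|M\bfx\|$ changes by a relative amount $\lesssim\emach(1+\Gamma/\delta)$, uniformly in $\bfx$. So does its minimum over $x_j=1$. Replacing $A_1$ by $A$ or by $A+\Delta A$ has an effect of the same size.

By assumption, $\emach(1+\Gamma/\delta)\le2(2\cC)^{-c_*}$. For large $c_*$, these errors and the scalar rounding errors of Algorithm~\ref{alg:select} meet the hypotheses of Theorem~\ref{thm:select} for both $A$ and $A+\Delta A$. That theorem is deterministic and concerns only the values actually computed, so it applies although $\Delta A$ depends on the selected set. Lemma~\ref{lem:bal} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a given tolerance, a strong rank-revealing QR factorization of a banded, BPS or HSS matrix takes $O(n\rho^2)$ operations. On regular grids it has the cost of nested dissection. The columns are chosen in one pass after a precomputation, and two passes of Householder reflections complete the factorization. Under the hypotheses of Theorem~\ref{thm:stable}, the guarantees survive rounding errors.

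\subsection*{Future Work}

We have not optimized the constants or the exponent $c_*$, and we report no numerical experiments. We also leave open whether a prescribed rank, or a constant bound on every entry of $R_{11}^{-1}R_{12}$, can be achieved in $O(\cC)$ operations. The appendices give two partial answers for a prescribed rank.

\appendix

\section{Prescribed Rank for BPS Matrices}\label{app:bps}

\begin{theorem}
Fix $\rho$. Let $A$ be a BPS matrix and $1\le k\le\rank A$. A compressed factorization satisfying \eqref{eq:strong} with $q=\sqrt{1+k(n-k)}$ can be computed deterministically in $O(n\log^2n)$ exact operations. The implied constant depends at least exponentially on $\rho$ in our construction.
\end{theorem}

\begin{proof}
Take $\delta=1$. We first show that
\begin{equation}\label{eq:transfer}
\det(A^\top A+\diag(\lambda))=(M_1+\lambda_1M_1')\cdots(M_n+\lambda_nM_n'),
\end{equation}
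for matrices of bounded size, computable in $O(n)$ operations. The first factor is a row and the last is a column.

Evaluate $\bfy=A\bfx$ using the partial sums $\sum_{j<i}V[j,:]x_j$ and $\sum_{j>i}S[j,:]x_j$, each defined by a two-term recurrence. Evaluate $A^\top\bfy$ in the same way. Given $\bfx$, the equations for $\bfy$ and all the partial sums are unit triangular in a suitable order. Adjoin the rows $(A^\top\bfy)_i+\lambda_ix_i$. The resulting matrix has Schur complement $A^\top A+\diag(\lambda)$, and so has the same determinant. Grouping unknowns and equations by $i$ makes it a matrix of order $O(n)$ and bounded bandwidth $\beta$, in which each $\lambda_i$ occurs once.

Consider the minors of its first $i$ rows whose column sets contain $\{1,\dots,i-\beta\}$ and lie in $\{1,\dots,i+\beta\}$. There are at most $4^\beta$ of them. Expansion along row $i$ expresses them in terms of the corresponding minors for $i-1$, with coefficients linear in that row. Multiplying these recurrences gives \eqref{eq:transfer}.

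Now regard $z,a',b'$ in \eqref{eq:weights} as indeterminates with $a'^2=b'^2=0$. By \eqref{eq:det} and \eqref{eq:transfer},
\[
\prod_j(\alpha_jM_j+\beta_jM_j')=\sum_{K\sim h}z^{|K|}\Phi_{a',b'}(K).
\]
The coefficients of $z^k$ and $z^ka'b'$ are
\[
D(h)=\sum_{K\sim h,\,|K|=k}\omega(K),\qquad
N(h)=\sum_{K\sim h,\,|K|=k}\ \sum_{i\in K,\,j\notin K}\omega(K-i+j).
\]
Initially $D>0$ and $N=k(n-k)D$. Both functions are nonnegative and additive over the two ways of deciding an index. One of the two decisions therefore preserves $D>0$ and $N\le k(n-k)D$. Decide the indices in increasing order. The final set has size $k$, and \eqref{eq:swap} and Lemma~\ref{lem:GE} give the stated $q$.

It remains to evaluate $D$ and $N$. Bisect the indices recursively and precompute the product of the undecided factors on each interval. With fast polynomial multiplication this costs $O(n\log^2n)$. To process an interval of length $\nu$, we use three inputs:
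\begin{itemize}
\item the product of the decided factors to its left, with its power of $z$ removed;
\item the number $k'$ of indices still to be accepted;
\item the coefficients of $z^{k'-\nu},\dots,z^{k'}$ in the product of the undecided factors to its right.
\end{itemize}
If $\nu=1$, these give $D$ and $N$ for both decisions in $O(1)$ operations. Otherwise, multiplying the given coefficients by the precomputed product for the right half gives the coefficients needed by the left half, in $O(\nu\log\nu)$ operations. Once the left half is decided, the right half needs only a subrange of the given coefficients. The total is $O(n\log^2n)$, and Theorem~\ref{thm:house} supplies the factorization.
\end{proof}

\section{Prescribed Rank for General Tree Forms}\label{app:tree}

\begin{theorem}
Let $A$ have a tree form of cost $\cC$, let $1\le k\le\rank A$, and write $\sigma=\sigma_k(A)$. A compressed factorization satisfying \eqref{eq:strong} with $q=O(n^3)$ can be computed in $O\big(\cC\log\log(16n\|A\|_F/\sigma)\big)$ exact operations.
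\end{theorem}

\begin{proof}
Let $K(\delta)$ be the output of Algorithm~\ref{alg:select}. By \eqref{eq:rank}, $|K(\delta)|\ge k$ implies $\delta\le c_n\sigma$, and $|K(\delta)|<k$ implies $\delta\ge\sigma/c_n$. The norm $\|A\|_F$ is available from the reduced form. Consider $\delta=2^{1-i}c_n\|A\|_F$ for integers $i\ge0$. Doubling and then bisecting $i$ finds, within the stated cost, a value with $|K(\delta)|\ge k>|K(2\delta)|$. This does not require $|K(\delta)|$ to be monotone. Then $\sigma/(2c_n)\le\delta\le c_n\sigma$. Put $K_2=K(\delta)$.

Let $A'$ be $A$ with the columns outside $K_2$ set to zero. Zeroing the corresponding columns of the $Z_v$ and rows of the $X_v$ gives a tree form of $A'$. By \eqref{eq:bounds}, $\sigma/(2c_n^2)\le\sigma_k(A')\le\sigma$. Repeat the search for $A'$, but keep the set $K_1$ for the larger of the two final tolerances. That tolerance is at most $2c_n\sigma$, and $|K_1|<k$. Zero columns are never selected, so $K_1\subset K_2$.

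Choose any $K$ of size $k$ with $K_1\subset K\subset K_2$. By \eqref{eq:bounds},
\[
A=A_{K_2}G_2+\mathcal E_2,\qquad A_{K_2}=A_{K_1}G_1+\mathcal E_1,\qquad\|G_i\|=O(n),\quad\|\mathcal E_i\|=O(n\sigma).
\]
Hence $A=A_KG+\mathcal E$ with $\|G\|=O(n^2)$ and $\|\mathcal E\|=O(n^2\sigma)$. For the factorization given by Theorem~\ref{thm:house},
\[
\|R_{11}^{-1}\|\le\|A_{K_2}^+\|\le c_n/\delta=O(n/\sigma),\qquad\|R_{22}\|\le\|\mathcal E\|,
\]
and $\|R_{11}^{-1}R_{12}\|\le\|A_K^+A\|\le\|G\|+\|R_{11}^{-1}\|\|\mathcal E\|=O(n^3)$. Lemma~\ref{lem:GE} gives the result.
\end{proof}

\end{document}
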